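# A SHORT PROOF OF STRONG CONVERGENCE FOR AN INERTIAL MANN-LIKE ALGORITHM IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the strong convergence theorem of Tan and Cho for an inertial Mann-like algorithm for nonexpansive mappings in Hilbert spaces. Under their conditions on the regularization and inertial parameters, with relaxation parameters in $[a,b]\subset(0,1)$, every well-defined run of the algorithm converges to the fixed point of least norm. The proof uses one norm identity and one weak limit. It needs no preliminary bound on the iterates, no asymptotic regularity step and no distinction of cases. The published statement also admits $b=1$. We show that it is false there, and we give a necessary and sufficient condition for convergence that covers this endpoint.

**Keywords.** Inertial Mann algorithm; Halpern iteration; Tikhonov regularization; Nonexpansive mapping; Strong convergence.

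## 1. INTRODUCTION

Let $\mathcal H$ be a real Hilbert space and let $C\subseteq\mathcal H$ be closed and convex. A mapping $T:C\to\mathcal H$ is nonexpansive if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y\in C$, and $\operatorname{Fix}(T)$ stands for its set of fixed points. In general, the Mann iteration approximates a fixed point only weakly. Norm convergence can be forced by shrinking each iterate towards the origin before the Mann step, as in Yao, Zhou and Liou [19] and Boţ, Csetnek and Meier [4]. Tan and Cho [14] added an inertial term and studied

$$
\begin{cases}
w_n=x_n+\theta_n(x_n-x_{n-1}),\\
y_n=(1-\alpha_n)w_n,\\
x_{n+1}=(1-\beta_n)y_n+\beta_nTy_n,\qquad n\ge1.
\end{cases}\tag{1.1}
$$

Their main result [14, Theorem 3.1] asserts that $\{x_n\}$ converges in norm to a fixed point of $T:C\to C$, provided that one exists, $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\frac{\theta_n}{\alpha_n}\|x_n-x_{n-1}\|\to0$ and $\beta_n\in[a,b]\subset(0,1]$. Their proof divides by $(1-b)/b$, so it requires $b<1$.

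Schemes of this kind are variants of the Halpern iteration [9]; see Cheval, Kohlenbach and Leuştean [5]. The proofs known to us first bound the iterates and then follow one of three routes.

- Chidume and Chidume [6] and Suzuki [12] establish asymptotic regularity, and then estimate an inner product in a scalar recursion of the type treated by Xu [18].
- Maingé [10] distinguishes whether or not the distance to the solution eventually decreases. This is the route of [14]. Lemmas on real sequences, such as those in [2, 11, 15], shorten it by moving the selection of indices into the proof of the lemma.
- Wang, Wang and Xu [17] move the residual, divided by $\alpha_n$, into the forcing term of the recursion. They show that this term has a finite upper limit and examine a subsequence attaining it.

Our proof is closest to the third route and borrows its treatment of the residual. We use a different forcing term, built from a difference of squared norms. Cominetti, Peypouquet and Sorin [7] used such a difference for Tikhonov-regularized subgradient flows. We also absorb the inertial term into a convergent anchor, a device that Aoyama [1, Lemma 4.3] applies to error terms. Our contribution is the proof obtained by combining these ideas. If the forcing term exceeded some $\varepsilon>0$ infinitely often, there would be a fixed point of smaller norm than the least one, and nothing about the iterates has to be known beforehand to see this. (Our account of [6, 7, 10, 11, 13, 17, 19] is partly from memory. No proof below depends on it.)

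This proves the theorem of Tan and Cho for every $b<1$, whenever (1.1) is well defined, and identifies the limit. The remaining value $b=1$ cannot be included, because the assertion is then false even on the real line.

Section 2 contains the one lemma that we need, and Section 3 proves the convergence theorem. Section 4 applies it to monotone inclusions. Section 5 gives the counterexamples, and Section 6 concludes.

## 2. PRELIMINARIES

We write $\to$ for norm convergence and $\rightharpoonup$ for weak convergence. We use three textbook facts [3]: bounded sequences in $\mathcal H$ have weakly convergent subsequences, closed convex sets are weakly closed, and the norm is weakly lower semicontinuous. Expanding the squares gives, for $x,y,p\in\mathcal H$ and $t\in[0,1]$,

$$
\|(1-t)x+ty-p\|^2=(1-t)\|x-p\|^2+t\|y-p\|^2-t(1-t)\|x-y\|^2.\tag{2.1}
$$

The following lemma is a form of the classical demiclosedness principle. We include its standard proof.

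**Lemma 2.1.** *Let $C\subseteq\mathcal H$ be closed and convex and let $T:C\to\mathcal H$ be nonexpansive. If $\{z_k\}\subset C$ is bounded and $z_k-Tz_k\to0$, then $T$ has a fixed point $z$ with $\|z\|\le\limsup_k\|z_k\|$.*

*Proof.* Pass to a subsequence with $z_k\rightharpoonup z$. Then $z\in C$ and $z$ satisfies the norm bound. Put $r_k=(z_k-Tz_k)-(z-Tz)$, so that $r_k\to Tz-z$. Squaring $\|z_k-z-r_k\|=\|Tz_k-Tz\|\le\|z_k-z\|$ gives
$$\|r_k\|^2\le2\langle z_k-z,r_k\rangle\to0.$$
Hence $Tz=z$. $\square$

If $\operatorname{Fix}(T)\ne\emptyset$, the lemma applied to a norm-minimizing sequence in $\operatorname{Fix}(T)$ shows that there is a fixed point of least norm.

## 3. STRONG CONVERGENCE OF THE INERTIAL MANN-LIKE ALGORITHM

**Theorem 3.1.** *Let $C$ be a closed convex subset of a real Hilbert space $\mathcal H$ and let $T:C\to\mathcal H$ be nonexpansive with $\operatorname{Fix}(T)\ne\emptyset$. Let $x_0,x_1\in\mathcal H$, and let (1.1) be well defined, that is, $y_n\in C$ for all $n$. Assume that*

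(C1) *$\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;*

(C2) *$\frac{\theta_n}{\alpha_n}\|x_n-x_{n-1}\|\to0$;*

(C3) *$\beta_n\in[a,b]\subset(0,1)$ or, more generally, $\beta_n\in[0,1]$ and $\lambda_n:=\beta_n(1-\beta_n)/\alpha_n\to\infty$.*

*Then $\{x_n\}$ converges in norm to the fixed point of $T$ of least norm.*

*Proof.* Let $p$ be any fixed point of least norm, and put $u_n=(1-\alpha_n)\frac{\theta_n}{\alpha_n}(x_n-x_{n-1})$. Then
$$y_n=(1-\alpha_n)x_n+\alpha_nu_n,\qquad u_n\to0.$$
Apply (2.1) to $x_{n+1}$ and then to $y_n$. Since $\|Ty_n-p\|\le\|y_n-p\|$ and $\|y_n-u_n\|^2\le(1-\alpha_n)\|x_n-u_n\|^2$, we get

$$
\begin{aligned}
\|x_{n+1}-p\|^2&\le\|y_n-p\|^2-\alpha_n\lambda_n\|y_n-Ty_n\|^2\\
&\le(1-\alpha_n)\|x_n-p\|^2+\alpha_n\delta_n,
\end{aligned}\tag{3.1}
$$

where
$$\delta_n:=\|p-u_n\|^2-\|y_n-u_n\|^2-\lambda_n\|y_n-Ty_n\|^2.$$

Fix $\varepsilon>0$ and suppose that $\delta_n>\varepsilon$ for infinitely many $n$. Along these indices,
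$$\|y_n-u_n\|^2+\lambda_n\|y_n-Ty_n\|^2<\|p-u_n\|^2-\varepsilon\ \to\ \|p\|^2-\varepsilon,$$
so $\limsup\|y_n\|^2\le\|p\|^2-\varepsilon$ and, because $\lambda_n\to\infty$, also $y_n-Ty_n\to0$. Lemma 2.1 then gives a fixed point of smaller norm than $p$, a contradiction.

Thus $\delta_n\le\varepsilon$ for all $n$ from some $N$ on. For these $n$, (3.1) yields
$$\|x_{n+1}-p\|^2-\varepsilon\le(1-\alpha_n)\big(\|x_n-p\|^2-\varepsilon\big)\le\dots\le\|x_N-p\|^2\prod_{j=N}^n(1-\alpha_j).$$
The product tends to $0$ since $\sum\alpha_j=\infty$. As $\varepsilon$ was arbitrary, $x_n\to p$. In particular, $p$ is unique. $\square$

**Remark 3.1.**

(i) The usual forcing term contains $2\langle u_n-p,y_n-p\rangle$, which cannot be controlled until the iterates are known to be bounded. The first two terms of $\delta_n$ equal
$$2\langle u_n-p,y_n-p\rangle-\|y_n-p\|^2.$$
With the extra square, the single inequality $\delta_n>\varepsilon$ bounds $y_n$, makes it an approximate fixed point, and keeps its norm below $\|p\|$ in the limit.

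(ii) Several steps therefore disappear, even in comparison with the third route in Section 1. We do not prove boundedness of $\{x_n\}$ or finiteness of $\limsup\delta_n$. We use neither the convexity of $\operatorname{Fix}(T)$ nor the variational inequality for the projection onto it. We estimate no inertial cross terms, and we never transfer a weak limit between $x_n$, $y_n$ and $x_{n+1}$.

(iii) The requirement $y_n\in C$ is implicit in [14], since $Ty_n$ is otherwise undefined. It is automatic for $C=\mathcal H$. For any $T:C\to C$, one may instead run (1.1) with $T\circ P_C$, where $P_C$ is the metric projection. This mapping is nonexpansive on $\mathcal H$ and has the same fixed points as $T$.

The same proof describes what remains true when $b=1$. For a related sufficient condition without inertia, see [8, Theorem 5.5].

**Proposition 3.1.** *In Theorem 3.1, replace (C3) by $\beta_n\in[0,1]$. Then $\{x_n\}$ converges in norm to a fixed point of $T$ if and only if $y_n-Ty_n\to0$. In that case the limit is the fixed point of least norm.*

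*Proof.* The condition $\lambda_n\to\infty$ served only to obtain $y_n-Ty_n\to0$ along a subsequence, and the rest of the proof needs only $\lambda_n\ge0$. This gives sufficiency and identifies the limit. Conversely, if $x_n\to q\in\operatorname{Fix}(T)$, then $y_n=(1-\alpha_n)x_n+\alpha_nu_n\to q$, and so $y_n-Ty_n\to0$. $\square$

We also recover [14, Corollary 3.1], which permits $\beta_n=1$ for averaged mappings.

**Corollary 3.1.** *Let $C$ and $T$ be as in Theorem 3.1, and let $R=(1-\kappa)\mathrm{Id}+\kappa T$ with $\kappa\in(0,1)$. Suppose that (1.1), with $R$ in place of $T$, is well defined and satisfies (C1), (C2) and $\beta_n\in[a,b]\subset(0,1/\kappa)$. Then $\{x_n\}$ converges in norm to the fixed point of $R$ of least norm.*

*Proof.* We have $\operatorname{Fix}(R)=\operatorname{Fix}(T)$, and the iteration is (1.1) for $T$ with parameters $\kappa\beta_n\in[\kappa a,\kappa b]\subset(0,1)$. $\square$

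## 4. AN APPLICATION TO MONOTONE INCLUSIONS

Let $A:\mathcal H\rightrightarrows\mathcal H$ be maximally monotone. Let $B:\mathcal H\to\mathcal H$ be $\eta$-inverse strongly monotone, meaning that $\eta>0$ and $\langle Bx-By,x-y\rangle\ge\eta\|Bx-By\|^2$ for all $x,y$. For $\gamma>0$, the resolvent $J_{\gamma A}=(\mathrm{Id}+\gamma A)^{-1}$ is single-valued and everywhere defined [3]. The fixed points of $R:=J_{\gamma A}(\mathrm{Id}-\gamma B)$ are the zeros of $A+B$. The next result is [14, Theorem 4.1] with the upper endpoint for $\beta_n$ excluded.

**Theorem 4.1.** *Suppose that $A+B$ has a zero, $\gamma\in(0,2\eta]$ and $\mu=(4\eta-\gamma)/(2\eta)$. Let $\{x_n\}$ be generated by (1.1) with $R$ in place of $T$, and assume (C1), (C2) and $\beta_n\in[a,b]\subset(0,\mu)$. Then $\{x_n\}$ converges in norm to the zero of $A+B$ of least norm.*

*Proof.* We repeat a standard computation. Given $x,y\in\mathcal H$, put $d=x-y$, $e=d-(Rx-Ry)$ and $g=Bx-By$. Monotonicity of $A$ gives $\langle e-\gamma g,d-e\rangle\ge0$, whence
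$$\langle e,d\rangle\ge\|e\|^2+\gamma\eta\|g\|^2-\gamma\langle g,e\rangle\ge\Big(1-\frac{\gamma}{4\eta}\Big)\|e\|^2=\frac\mu2\|e\|^2.$$
Thus $\|d-\mu e\|\le\|d\|$, so $T:=\mathrm{Id}-\mu(\mathrm{Id}-R)$ is nonexpansive. It has the same fixed points as $R$, and Theorem 3.1 applies to it with parameters $\beta_n/\mu$. $\square$

## 5. COUNTEREXAMPLES

In both examples, $C=\mathcal H=\mathbb R$ and $\theta_n=0$, so (C2) holds. Failures of a similar kind are known for Halpern-type iterations [13, 16] and in continuous time [7].

**Example 5.1 (the endpoint $b=1$).** Let $Tx=2-x$, an isometry with fixed point $1$. Take $\beta_n=1$, $x_0=x_1=3/2$ and
$$\alpha_{2k-1}=\frac1{3k},\qquad\alpha_{2k}=\frac1{k+1},\qquad k\ge1.$$
Every hypothesis of [14, Theorem 3.1] holds, with $b=1$ and any $a\in(0,1]$. The iteration is $x_{n+1}=2-(1-\alpha_n)x_n$, and induction gives
$$x_{2k-1}=\frac32,\qquad x_{2k}=\frac{k+1}{2k}\to\frac12.$$
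So $\{x_n\}$ does not converge. Taking $A=0$, $Bx=2(x-1)$, $\eta=1/2$ and $\gamma=1$ gives $R=T$ and $\mu=1$. Hence $b=\mu$ cannot in general be allowed in Theorem 4.1 either.

**Example 5.2 (a large finite limit of $\lambda_n$ is not enough).** Let $T\equiv1$, fix $c\in(0,1)$, and let $\{\alpha_n\}$ satisfy (C1). Take $x_0=x_1=c$ and
$$\beta_n=\frac{c\alpha_n}{1-c+c\alpha_n}\in(0,1).$$
If $x_n=c$, then $y_n=c-c\alpha_n$ and $x_{n+1}=y_n+\beta_n(1-y_n)=c$. The sequence therefore stays at $c\notin\operatorname{Fix}(T)$. Yet $\lambda_n\to c/(1-c)$, which can be any positive number.

## 6. FINAL REMARKS

For well-defined iterations, the assertion of [14, Theorem 3.1] holds for an interval $[a,b]\subset(0,1]$ exactly when $b<1$. In that range it follows from the single estimate (3.1) and Lemma 2.1. For $b=1$, convergence to a fixed point is equivalent to $y_n-Ty_n\to0$, and this can fail. The general form of (C3) is simply what the proof uses, and we claim no priority for it; see [20] for relaxed control conditions in Halpern-type schemes.
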